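# Vectorwise Pre-Processing for a DMC with Mismatched Decoding: When Is the Shannon Capacity Restored?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a fixed decoder with a real additive metric $q$ on finite alphabets can be brought to the Shannon capacity by a vectorwise pre-processor that knows the channel and the codebook. We show that the answer is governed by the size $s$ of the smallest tropically dependent set of rows of $q$. Every discrete memoryless channel (DMC) of capacity at most $\log\lceil s/2\rceil$ is fully repaired, whereas if $s$ is finite, some channels of capacity just above $\log(s-1)$ are not. This locates the threshold of every metric to within one bit. In particular, if no two rows of $q$ differ by a constant, every DMC of capacity at most one bit is repaired, and one bit is best possible. We also find the exact capacity, over every DMC, for almost every metric, for every metric of tropical rank at most two, and for every metric with three inputs. Finally, we find an optimal channel for any metric with at most five rows or at most five columns.

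## I. Introduction

A receiver is sometimes built around a decoder that cannot be modified and whose metric does not fit the channel. The resulting mismatch capacity $C_q(W)$ has been studied extensively [2], [3]. Solel and Somekh-Baruch [1] proposed placing a pre-processing function in front of such a decoder. For symbolwise functions they bounded the capacity $C_q^{pre}(W)$ from both sides. For vectorwise functions they proved that it is optimal to decode first and then produce an input for the fixed decoder. They did not evaluate the resulting capacity, which we denote by $C_q^{vec}(W)$.

A vectorwise pre-processor can learn the message at any rate below the Shannon capacity $C(W)$. It must then make the fixed decoder output that message, and some codewords may lose to a competitor at every decoder input. The proof in [1] assumes that this does not happen. We ask what the assumption costs: **for a given metric, up to what capacity can every channel be fully repaired?**

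To our knowledge this question has not been considered. The available lower bounds on $C_q^{vec}(W)$ are the symbolwise rates of [1] and the related oblivious-relay rates of [4]. Example 3 below shows that these can fall short by an unbounded factor. Block processing for nearest neighbor decoding is optimized in [5], but with respect to a random coding rate. The converses of [1], [6], [7] require a memoryless channel at the decoder input, so they do not apply here.

We answer the question to within one bit for every metric, and exactly for almost every metric. The main step is a combinatorial result (Lemma 2) showing that a single bias of the metric can serve an entire input distribution.

Several of our tools have precedents.

- Our code chains blocks in the manner of Gargano, Körner and Vaccaro [8].
- Our converse adapts the rank method of zero-error theory [9]–[11] to real-valued metrics and prescribed compositions. For zero–nonzero patterns, the relation between rank and tensor powers is studied in [12].
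- Tropical rank and lifts are taken from [13], and stopping sets from [16].
- One step of our proof resembles the ascending auction of [17].

## II. Problem Formulation

Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$, and let $q:\mathcal X\times\mathcal Z\to\mathbb R$ be a metric, viewed as a matrix with rows indexed by $\mathcal X$. All alphabets are finite. Given $\mathbf z\in\mathcal Z^n$, the decoder outputs the codeword maximizing $q(\mathbf x,\mathbf z)=\sum_iq(x_i,z_i)$, and a tie counts as an error.

A vectorwise pre-processing function is a possibly stochastic map from $\mathcal Y^n$ to $\mathcal Z^n$, which may depend on the channel and the codebook. The supremum of the rates achievable with vanishing average error probability is $C_q^{vec}(W)$.

In [1], $\mathcal Z=\mathcal Y$. Our model reduces to that one by adding unused channel outputs or repeating columns of $q$. Logarithms are natural, $h$ is the binary entropy function, and $\mu(S)=\sum_{x\in S}\mu(x)$.

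**Definition 1.** A codebook is *addressable* if each codeword $\mathbf x$ has a *witness*, that is, a word $\mathbf z$ with $q(\mathbf x,\mathbf z)>q(\mathbf x',\mathbf z)$ for all other codewords $\mathbf x'$.

Subcodes of addressable codebooks are addressable. The separation principle of [1] takes the following form.

**Lemma 1.** $C_q^{vec}(W)$ is the supremum of the rates of addressable codebooks whose maximum likelihood (ML) error probability over $W$ vanishes.

*Proof.* Given such a codebook, decode by ML and output a witness of the result. Conversely, a codeword without a witness is always decoded in error. A reliable scheme therefore has a vanishing fraction of such codewords. Deleting them leaves an addressable codebook with vanishing ML error probability. ∎

**Definition 2.** The *repair threshold* $\kappa(q)$ is the supremum of all $c\ge0$ such that $C_q^{vec}(W)=C(W)$ for every DMC $W$ with input alphabet $\mathcal X$ and $C(W)\le c$.

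Our two bounds share one form. Let $\mathcal I$ be a family of subsets of $\mathcal X$ that contains the singletons and is closed under taking subsets. Let $\mathcal P(\mathcal I)$ be the convex hull of its indicator vectors, and put

$$G(P,\mathcal I)=\max_{\mu\in\mathcal P(\mathcal I)}\sum_{x:P(x)>0}P(x)\log\frac{\mu(x)}{P(x)},$$

$$F(W,\mathcal I)=\max_P\min\{I(P,W),\,G(P,\mathcal I)\}.$$

The maxima exist by upper semicontinuity. The difference $H(P)-G(P,\mathcal I)$ is the convex corner entropy of [15]. Jensen's inequality gives

$$G(P,\mathcal I)\le\log\max\{|U|:U\in\mathcal I,\ U\subseteq\operatorname{supp}P\}.\tag{1}$$

## III. The Relationship Between $C_q^{vec}(W)$ and $C(W)$

We begin with three examples, which use results proved later, and then state the main theorem.

### A. Examples

*1) A coarse nearest neighbor decoder.* Let $\mathcal X,\mathcal Z\subset\mathbb R$ and $q(x,z)=-(x-z)^2$. By the rearrangement inequality, every square submatrix has a unique optimal assignment. Theorem 5(a) therefore gives

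$$C_q^{vec}(W)=\min\{C(W),\log|\mathcal Z|\}$$

for every $W$, wherever the levels in $\mathcal Z$ are placed.

*2) A metric that counts disagreements.* Let $\mathcal X=\mathcal Z=\{1,\dots,m\}$ with $m\ge3$, and let $q(x,z)=\mathbb 1\{x\ne z\}$. The matrix $A(x,z)=t^{-1}(x-z)+1$ is a lift of $q$ of rank two in the sense of Section V (compare [13, Example 3.5]). Theorems 1 and 4 give

$$C_q^{vec}(W)=\min\{C(W),\log2\}$$

for every $W$. For an $m$-ary symmetric channel with crossover probability in $(0,1-1/m)$, this metric is equivalent to $-\log W$. So the equality $C_q^{pre}(W)=C(W)$, stated for $q=-\log W$ in the second example of [1], does not hold for every channel.

*3) The same metric over an erasure channel.* Let $W$ deliver its input with probability $\epsilon$ and erase it otherwise. Then

$$C_q^{pre}(W)=\epsilon\log2,\qquad C_q^{vec}(W)=\min\{\epsilon\log m,\log2\}.$$

To achieve the first value, use the inputs $1,2$, swap them at the receiver, and map erasures to $3$. The decoder is then ML.

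For the converse, condition on the erased positions and on the pre-processor's outputs there. These are independent of the message. If $k$ positions are unerased, the columns of $A^{\otimes n}$ that can still occur span a space of dimension at most $2^k$. By Lemma 3, at most $2^k$ messages can be decoded, and $k/n\to\epsilon$ in probability.

At $\epsilon=\log2/\log m$, the ratio $C_q^{vec}(W)/C_q^{pre}(W)$ equals $\log_2m$.

### B. Tied inputs

**Definition 3.** A nonempty set $D\subseteq\mathcal X$ is *tied* if there is $a:D\to\mathbb R$ such that, for every $z$, the maximum of $q(x,z)+a(x)$ over $x\in D$ is attained at least twice. Let $s(q)$ be the smallest size of a tied set, with $s(q)=\infty$ if there is none.

Thus $s(q)$ is the size of the smallest tropically dependent set of rows. Call two inputs *twins* if their rows differ by a constant. Then $s(q)=2$ exactly when there are twins. The useless metrics of [1, Theorem 1] are those for which all inputs are twins.

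**Theorem 1.** For every metric $q$, with $s=s(q)$, and every DMC $W$,

$$C_q^{vec}(W)\ge\min\{C(W),\log\lceil s/2\rceil\}.\tag{2}$$

Moreover,

$$\log\lceil s/2\rceil\le\kappa(q)\le\log(s-1).\tag{3}$$

The two sides of (3) differ by less than one bit when $s$ is finite, and they agree for $s=2,3$. A metric can be repaired over all channels if and only if $s=\infty$. A metric without twins can be repaired over all channels of capacity at most one bit, and Example 2 shows that this constant cannot be increased.

We prove (2) in Section IV and the upper bound in Section V. Section VI shows that the upper bound is attained for every $s$. The next theorem shows that it is not always attained, so $s(q)$ alone does not determine $\kappa(q)$.

**Theorem 2.** Let $\mathcal X=\mathcal Z=\{0,1\}^2$ and

$$q\big((\alpha,\xi),(\gamma,\eta)\big)=\begin{cases}100&\text{if }\alpha\ne\gamma,\\ \xi\eta&\text{if }\alpha=\gamma.\end{cases}$$

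Then $s(q)=4$ and $\kappa(q)<\log3$.

The proof combines a counting argument with Harper's isoperimetric inequality; see Appendix C.

## IV. Achievable Rates

For a *bias* $b\in\mathbb R^{\mathcal Z}$, define

$$f_b(x)=\max_z\,[q(x,z)+b(z)],\qquad T_b(z)=\{x:q(x,z)+b(z)=f_b(x)\}.$$

Call $U\subseteq\mathcal X$ *peelable* if every nonempty $S\subseteq U$ meets some $T_b(z)$ in exactly one element. Let $\mathcal I_b$ be the family of peelable sets. The bias is only a design tool, and the decoder is unchanged.

**Theorem 3.** For every $W$, $q$ and $b$, we have $C_q^{vec}(W)\ge F(W,\mathcal I_b)$.

The code uses the earlier parts of the message to select a peelable set at each position. To the channel, the selection looks random and carries information. Two codewords nevertheless share the same selection in the first block where their messages differ, and this provides witnesses. See Appendix A.

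Theorem 3 requires all the selected sets to be peelable under one bias. The next lemma supplies such a bias.

**Lemma 2.** Let $r$ be a positive integer with $2r-2<s(q)$. For every $\mu:\mathcal X\to[0,1]$ with $\mu(\mathcal X)\le r$, there is a bias $b$ with $\mu\in\mathcal P(\mathcal I_b)$.

We show that under any bias some nonempty set of columns can serve all the inputs attached to it, since otherwise there is a small tied set. We then raise such columns repeatedly and combine the stages. See Appendix B.

*Proof of (2).* Let $P^*$ achieve $C=C(W)$, with output distribution $Q$. If $P^*(x)>0$, then $C=D(W(\cdot|x)\|Q)$ and $Q\ge P^*(x)W(\cdot|x)$. This gives the standard bound

$$P^*(x)\le e^{-C}.\tag{4}$$

Take $r=\lceil s/2\rceil$, or $r=|\mathcal X|$ if $s=\infty$. Put $\rho=\min\{e^C,r\}$. By (4), Lemma 2 applies to $\mu=\rho P^*$. Hence $G(P^*,\mathcal I_b)\ge\log\rho$ for some $b$, and Theorem 3 gives $C_q^{vec}(W)\ge\log\rho$. ∎

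## V. An Upper Bound on the Capacity with Vectorwise Pre-Processing

Let $\mathbb K$ be the field of formal series $\sum_ec_et^e$ with complex coefficients and well-ordered sets of real exponents. The valuation of a nonzero series is its lowest exponent.

A *lift* of $q$ is a matrix $A\in\mathbb K^{\mathcal X\times\mathcal Z}$ whose entry $A(x,z)$ has valuation $-q(x,z)$. Let $\mathcal I_A$ be the family of linearly independent sets of rows of $A$.

**Lemma 3.** Let $A$ be a lift. The square submatrix of the Kronecker power $A^{\otimes n}$ indexed by the codewords of an addressable codebook and their witnesses is nonsingular.

*Proof.* The entry at $(\mathbf x,\mathbf z)$ has valuation $-q(\mathbf x,\mathbf z)$. In each column, the diagonal entry has strictly the smallest valuation. So the diagonal term of the determinant has smaller valuation than every other term, and it cannot cancel. ∎

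**Theorem 4.** For every $W$, $q$ and lift $A$,

$$C_q^{vec}(W)\le F(W,\mathcal I_A)\le\log\operatorname{rank}A.$$

The same bounds therefore hold for $C_q^{pre}(W)$ and $C_q(W)$.

*Proof.* By Lemma 1 and expurgation, it suffices to consider addressable codebooks $\mathcal C$ of constant composition $P=P_n$ with vanishing ML error probability. Fano's inequality bounds the rate by $I(P,W)+o(1)$. We show that also $|\mathcal C|\le e^{nG(P,\mathcal I_A)}$.

Let $\mu^*$ attain $G(P,\mathcal I_A)$, and put $w=P/\mu^*$ on the support of $P$. Differentiating from $\mu^*$ toward an indicator vector shows that $w(U)\le1$ for every independent $U$ in this support.

Scan the rows in the support in order of decreasing $w$, and select a basis $J$ greedily. Each row $x$ is then a combination of rows $x'\in J$ with $w(x')\ge w(x)$. Consequently, the row of $A^{\otimes n}$ indexed by any codeword is a combination of rows $\mathbf x'\in J^n$ with

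$$\prod_iw(x_i')\ge\prod_xw(x)^{nP(x)}=e^{-nG(P,\mathcal I_A)}.$$

The products on the left sum to $w(J)^n\le1$ over $J^n$. So there are at most $e^{nG(P,\mathcal I_A)}$ such rows, and Lemma 3 gives the claim. The second inequality of the theorem follows from (1). ∎

*Proof of the upper bound in (3).* Let $D$ be tied by $a$, with $|D|=s<\infty$. For each $z$, choose a maximizer $x_z$ of $q(x,z)+a(x)$ over $D$. Put $A(x,z)=t^{-q(x,z)}$ for $x\ne x_z$, and

$$A(x_z,z)=-t^{a(x_z)}\sum_{x\in D\setminus\{x_z\}}t^{-a(x)-q(x,z)}.$$

Since there is a second maximizer, $A$ is a lift. By construction $\sum_{x\in D}t^{-a(x)}A(x,\cdot)=0$, so $D\notin\mathcal I_A$.

Fix $c\in(\log(s-1),\log s]$. Let $W$ act on $D$ as an $s$-ary symmetric channel of capacity $c$, and let all other inputs produce a uniform output. Then $C(W)=c$ and $I(P,W)\le cP(D)$.

If $I(P,W)=c$, then $P$ is supported on $D$, and (1) gives $G(P,\mathcal I_A)\le\log(s-1)$. Hence $F(W,\mathcal I_A)<c$, and Theorem 4 gives $C_q^{vec}(W)<C(W)$. ∎

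## VI. Metrics for Which the Bounds Coincide

A square submatrix of $q$ is *tropically nonsingular* if exactly one permutation maximizes the sum of its selected entries. The *tropical rank* of $q$ is the largest size of such a submatrix. As in Lemma 3, it is at most the rank of any lift. We use the following partial converse.

**Lifting theorem** ([13, Theorem 6.5], [14, Corollary 1.5]). If $q$ has tropical rank $k$, and either $k\le2$ or $\min\{|\mathcal X|,|\mathcal Z|\}\le5$, then $q$ has a lift of rank $k$.

Call $q$ *nondegenerate* if all its square submatrices are tropically nonsingular. This excludes only metrics lying in finitely many hyperplanes.

Being twins is an equivalence relation. Let $\beta(P)$ be the larger of $1/2$ and the largest probability of a twin class.

**Theorem 5.** The following hold for every DMC $W$.

(a) If $q$ is nondegenerate, then $C_q^{vec}(W)=\min\{C(W),\log|\mathcal Z|\}$.

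(b) If $q$ has tropical rank at most two, then

$$C_q^{vec}(W)=\max_P\min\{I(P,W),\,h(\beta(P))\}.$$

(c) If $|\mathcal X|=3$ and $q$ is not covered by (b), then $C_q^{vec}(W)=C(W)$.

In the setting $\mathcal Z=\mathcal Y$ of [1], part (a) says that almost every metric attains the Shannon capacity of every channel.

*Proof.* (a) The upper bound is immediate. Put $\rho=\min\{e^{C(W)},|\mathcal Z|\}$ and $\mu=\rho P^*$. Maximize $\sum\pi(x,z)q(x,z)$ over nonnegative matrices $\pi$ with row sums $\mu(x)$ and column sums $\rho/|\mathcal Z|$. By linear programming duality, there is a bias $b$ such that an optimal $\pi$ is supported on the bipartite graph $\{(x,z):x\in T_b(z)\}$.

This graph is a forest. Indeed, the two alternating matchings of a cycle would both be optimal assignments of one square submatrix.

By (4), all row and column sums of $\pi$ are at most one. So $\pi$ is a convex combination of matchings in the forest.

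Let $S$ be a nonempty set of rows covered by one matching, with neighborhood $\Gamma$. Then $|\Gamma|\ge|S|$. If every column in $\Gamma$ had two neighbors in $S$, there would be at least $2|\Gamma|\ge|S|+|\Gamma|$ edges on $S\cup\Gamma$, which is impossible in a forest. Hence the rows of each matching form a peelable set. Thus $\mu\in\mathcal P(\mathcal I_b)$, and Theorem 3 gives the rate $\log\rho$.

(b) Let $\bar q$ retain one row from each twin class. Take a lift of $\bar q$ of rank at most two, and extend it to a lift $A$ of $q$ by multiplying rows by powers of $t$. Every $\mu\in\mathcal P(\mathcal I_A)$ has total mass at most two, and mass at most one on each class.

In particular $G(P,\mathcal I_A)\le\log2$. If a class $K$ has probability $\beta>1/2$, the log-sum inequality gives

$$G(P,\mathcal I_A)\le\max_{0<v\le1}\Big[\beta\log\frac v\beta+(1-\beta)\log\frac{2-v}{1-\beta}\Big]=h(\beta).$$

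Theorem 4 now gives the converse.

For achievability, assume $\beta=\beta(P)<1$. If $\beta=1/2$, take $\mu=2P$. Otherwise take $\mu=P/\beta$ on $K$ and $\mu=P/(1-\beta)$ elsewhere. In both cases the class masses are at most one and sum to two, and $\sum P\log(\mu/P)=h(\beta)$.

Since $s(\bar q)\ge3$, Lemma 2 with $r=2$ expresses the class masses as a mixture of peelable sets for some $b$. Twins belong to the same sets $T_b(z)$. We may therefore replace each representative by a random member of its class, drawn in proportion to $\mu$. This shows $\mu\in\mathcal P(\mathcal I_b)$, and Theorem 3 applies.

(c) A tied set would give a lift with dependent rows, as in Section V. This is impossible when the tropical rank is three. So $s(q)=\infty$, and (2) applies. ∎

Let $q$ be nondegenerate with $|\mathcal X|>|\mathcal Z|$. Part (a) gives $\kappa(q)=\log|\mathcal Z|$, so $s(q)\ge|\mathcal Z|+1$ by (3). Any $|\mathcal Z|+1$ rows of a lift satisfy a linear relation. The negated valuations of its nonzero coefficients tie its support. Hence $s(q)=|\mathcal Z|+1$, and the upper bound in (3) is attained.

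## VII. An Optimal Channel for Up to Five Letters

The best channel for a given metric was found in [1, Theorem 4] for binary inputs. Theorem 4 above extends this as follows.

**Theorem 6.** Let $\min\{|\mathcal X|,|\mathcal Z|\}\le5$, and let $q$ have tropical rank $k$. Then

$$\max_WC_q(W)=\max_WC_q^{vec}(W)=\log k,$$

and a deterministic channel attains both maxima.

*Proof.* The lifting theorem and Theorem 4 give the upper bound.

For the lower bound, take a tropically nonsingular $k\times k$ submatrix with optimal assignment $x_j\mapsto z_j$, and let the channel map $x_j$ to $z_j$. Use all words that contain each $x_j$ exactly $n/k$ times.

The joint counts of a competitor and the received word form $n/k$ times a doubly stochastic matrix other than the identity. By Birkhoff's theorem, the competitor has strictly smaller metric than the transmitted word. The rate tends to $\log k$. ∎

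## VIII. Conclusion

Knowing the message does not always allow a pre-processor to pass it through a fixed decoder. The capacity up to which every channel can be repaired is determined, to within one bit, by the smallest tied set of inputs. For nondegenerate metrics, for tropical rank at most two and for three inputs, we obtained the capacity itself over every DMC.

We have not determined $\kappa(q)$ exactly for degenerate metrics with $4\le s(q)<\infty$, nor $C_q^{vec}(W)$ for a general pair $(W,q)$. Theorem 2 shows that the exact threshold depends on more than $s(q)$.

## Appendix

### A. Proof of Theorem 3

Fix $P$, and fix $\mu\in\mathcal P(\mathcal I_b)$ positive on the support of $P$. Write $\mu(x)=\sum_uQ(u)\mathbb 1\{x\in u\}$, where $Q$ is a distribution on $\mathcal I_b$. Define

$$P_{UX}(u,x)=P(x)Q(u)\mathbb 1\{x\in u\}/\mu(x).$$

Then $X\sim P$, $X\in U$, and

$$I(X;U)\le D(P_{U|X}\|Q\,|\,P)=-\sum_xP(x)\log\mu(x).$$

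Thus $H(X|U)\ge\sum P\log(\mu/P)$. It suffices to achieve any rate $R$ with $0<R<\min\{I(P,W),H(X|U)\}$.

For each $u\in\mathcal I_b$, remove the elements of $u$ one at a time. At each step, remove an element that is the only remaining member of some $T_b(z)$. Let $\ell(u,x)$ be the step at which $x$ is removed, and let $\zeta(u,x)$ be the column used. Then $x\in T_b(\zeta(u,x))$, and

$$x'\in u\cap T_b(\zeta(u,x)),\quad x'\ne x\quad\Longrightarrow\quad\ell(u,x')<\ell(u,x).\tag{5}$$

*Codebook.* Fix $B$ and put $M=\lceil e^{nR}\rceil$. A message is $m=(m_1,\dots,m_B)\in\{1,\dots,M\}^B$. Set $m_{B+1}=1$ and write $m^j=(m_1,\dots,m_j)$.

For $1\le j\le B+1$ and each prefix $m^{j-1}$, draw $\mathbf u(m^{j-1})\sim P_U^n$ independently. For each $m_j$, draw $\mathbf x(m^j)\sim P^n_{X|U}(\cdot|\mathbf u(m^{j-1}))$, conditionally independently. The codeword of $m$ is the concatenation $\mathbf x(m^1)\cdots\mathbf x(m^{B+1})$.

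*Reliability.* Decode to the unique message all of whose blocks are jointly typical with the output. At most $M^{B+1-j}$ messages first differ from the true one at index $j$. The last $B+1-j$ blocks of each such message are i.i.d. $P$ and independent of the output. They all pass the test with probability at most $e^{-n(B+1-j)(I(P,W)-\epsilon)}$. Since $R<I(P,W)$, the ensemble error probability vanishes for small $\epsilon$.

Say that $m$ *collides* if $\mathbf x(m^j)=\mathbf x(m^{j-1},m_j')$ for some $j\le B$ and $m_j'\ne m_j$. With probability tending to one, each block of $m$ has conditional probability at most $e^{-n(H(X|U)-\epsilon)}$ given its sequence $\mathbf u$. Since $R<H(X|U)$, a union bound shows that the collision probability vanishes too.

So in some realization, at least half of the messages do not collide and have uniformly vanishing error probability. Classify these messages by the composition of the codeword and by the $B$ integers

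$$L_j(m)=\sum_{i=1}^n\ell\big(u_i(m^{j-1}),x_i(m^j)\big).$$

There are polynomially many classes. Keep a largest one. Its rate tends to $RB/(B+1)$.

*Witnesses.* For a retained message $m$, put $z_i=\zeta(u_i,x_i)$ at every position of its codeword. Every word $\mathbf x'$ satisfies

$$q(\mathbf x',\mathbf z)\le\sum_if_b(x_i')-\sum_ib(z_i),$$

with equality exactly when $x_i'\in T_b(z_i)$ for all $i$. The right side is the same for all retained codewords, and the codeword of $m$ attains it.

Suppose another retained message $m'$ attains it too, and let $j$ be the first index where the messages differ. Their $j$th blocks use the same $\mathbf u$. These blocks are distinct because $m$ does not collide. Then (5) gives $L_j(m')<L_j(m)$, a contradiction.

The code is therefore addressable. Apply Lemma 1, padding with a fixed letter for other block lengths, and let $B\to\infty$. ∎

### B. Proof of Lemma 2

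Fix a bias $b$. For $Z\subseteq\mathcal Z$, let $N(Z)=\bigcup_{z\in Z}T_b(z)$.

A nonempty $S\subseteq N(Z)$ is a *stopping set for $Z$* if no $T_b(z)$ with $z\in Z$ meets it in exactly one element. A union of stopping sets is a stopping set. A subset of $N(Z)$ is *$Z$-peelable* if it contains no stopping set for $Z$.

Call $Z$ *balanced* if the restriction of $\mu$ to $N(Z)$ is a convex combination of indicators of $Z$-peelable sets.

**Step 1: an unbalanced set yields a small stopping set.** Let $Z$ be unbalanced. We find an integer $k\ge1$ and a stopping set $S$ for $Z$ such that, with $Z'=\{z\in Z:T_b(z)\cap S=\emptyset\}$,

$$|S|\le2k,\qquad\mu\big(N(Z)\setminus N(Z')\big)>k.\tag{6}$$

By separation, there is $w$ on $N(Z)$ with $w(U)<\sum_xw(x)\mu(x)$ for all $Z$-peelable $U$. These sets are closed under taking subsets, so we may replace $w$ by its positive part.

Scan $N(Z)$ in order of decreasing $w$, accepting an element whenever the accepted set remains $Z$-peelable. Let $U$ be the result. If $|U\cap E|\ge\mu(E)$ for every initial segment $E$ of the scan, summation by parts gives $w(U)\ge\sum_xw(x)\mu(x)$, a contradiction.

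So for some initial segment $E$, the set $J=U\cap E$ satisfies $|J|<\mu(E)$. Since $\mu\le1$, we have $E\ne J$.

Each $x\in E\setminus J$ was rejected, so it lies in a stopping set $S_x\subseteq J\cup\{x\}$. No singleton in $N(Z)$ is a stopping set. Hence

$$K=\bigcup_{x\in E\setminus J}(S_x\setminus\{x\})\subseteq J$$

is nonempty. Put $k=|K|$. Choose at most $k$ of the sets $S_x$ that together cover $K$, and let $S$ be their union. Then $S$ is a stopping set with $K\subseteq S$ and $|S|\le2k$.

Let $z\in Z$. If $T_b(z)$ contains some $x\in E\setminus J$, it contains a second element of $S_x$, and so it meets $K$. Therefore $K\cup(E\setminus J)$ is disjoint from $N(Z')$. Its mass is

$$\mu(E)-\mu(J\setminus K)>|J|-|J\setminus K|=k,$$

which proves (6).

**Step 2: every bias has a nonempty balanced set.** Suppose not. Start from $Z=\mathcal Z$ and apply Step 1 repeatedly, replacing $Z$ by $Z'$. Each application removes at least one column, so the process ends with $Z=\emptyset$.

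The sets $N(Z)\setminus N(Z')$ arising in this process are disjoint. By (6), the integers $k$ sum to less than $\mu(\mathcal X)\le r$, hence to at most $r-1$. The union $D$ of the stopping sets therefore has $|D|\le2r-2$.

Every $T_b(z)$ meets $D$ at least twice, because it meets the stopping set that removed $z$. Also $q(x,z)-f_b(x)\le-b(z)$, with equality on $T_b(z)$. So $a=-f_b$ ties $D$, contradicting $2r-2<s(q)$.

**Step 3: reduction to integer metrics.** Call the family $(T_b(z))_{z\in\mathcal Z}$ a *pattern* of $q$. The conclusions of Step 2 and of the lemma depend only on which patterns $q$ has.

The occurrence of a given pattern is the feasibility in $b$ of a system of equations and strict inequalities. These are homogeneous and linear in $(q,b)$, with integer coefficients. By Fourier–Motzkin elimination, the set of patterns is determined by the signs of finitely many integer linear forms in $q$.

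Any sign vector attained at a real point is attained at a rational point, and hence at an integer point. We may thus assume that $q$ is integer-valued and that the conclusion of Step 2 holds for it.

**Step 4: raising balanced sets.** Put $b_1=0$. Given $b_j$, choose a nonempty set $Z_j$ balanced for $b_j$, and put $b_{j+1}=b_j+\mathbb 1_{Z_j}$. Write $f_j$ and $T_j$ for $f_{b_j}$ and $T_{b_j}$, and let $N_j=\bigcup_{z\in Z_j}T_j(z)$. Integrality gives

$$f_{j+1}=f_j+\mathbb 1_{N_j}.$$

Since $\max_zb_j(z)\to\infty$, we have $f_j(x)\to\infty$ for every $x$. Hence $N_1\cup\dots\cup N_p=\mathcal X$ for some $p$.

Let $\tau(x)$ be the last $j\le p$ with $x\in N_j$. Let $\sigma(z)$ be the last $j\le p$ with $z\in Z_j$, or $0$ if there is none. Define

$$b=b_{p+1}-\frac{\sigma}{p+1}.$$

By integrality, $x\in T_b(z)$ exactly when $z$ minimizes $\sigma$ among the columns with $x\in T_{p+1}(z)$.

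Fix $x$ and let $j=\tau(x)$, so that $f_{p+1}(x)=f_j(x)+1$. We have three facts.

- If $\sigma(z)<j$, then $b_{p+1}(z)=b_j(z)$, so $x\notin T_{p+1}(z)$.
- If $\sigma(z)=j$, then $b_{p+1}(z)=b_j(z)+1$, so $x\in T_{p+1}(z)$ if and only if $x\in T_j(z)$.
- Some $z\in Z_j$ has $x\in T_j(z)$. Every such $z$ has $\sigma(z)=j$, since otherwise $f_{p+1}(x)\ge f_j(x)+2$.

So $x\in T_b(z)$ if and only if $\sigma(z)=\tau(x)$ and $x\in T_{\tau(x)}(z)$. Writing $X_j=\{x:\tau(x)=j\}$, we obtain

$$z\in Z_j,\quad T_j(z)\cap X_j\ne\emptyset\quad\Longrightarrow\quad T_b(z)=T_j(z)\cap X_j.\tag{7}$$

For each $j\le p$, draw a random set $U_j$, $Z_j$-peelable under $b_j$, that contains each $x\in N_j$ with probability $\mu(x)$. The set $U=\bigcup_j(U_j\cap X_j)$ contains each $x\in\mathcal X$ with probability $\mu(x)$.

Let $S\subseteq U$ be nonempty, and choose $j$ with $S\cap X_j\ne\emptyset$. Some $z\in Z_j$ has $|T_j(z)\cap S\cap X_j|=1$. By (7), $|T_b(z)\cap S|=1$. Hence $U\in\mathcal I_b$, and $\mu\in\mathcal P(\mathcal I_b)$. ∎

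### C. Proof of Theorem 2

The whole alphabet is tied by $a=0$. To rule out smaller tied sets, give the inputs $(0,0)$, $(0,1)$, $(1,\xi)$ the offsets $a^*=1/4$, $0$, $1/2-100$, respectively. Among these three inputs, they are the unique maximizers of $q+a^*$ in the columns $(1,0)$, $(0,1)$, $(0,0)$, respectively.

Now take any nonempty subset of this triple and any $a$ on it. An input maximizing $a-a^*$ is still the unique maximizer in its column, so the subset is not tied. The remaining triples follow by symmetry. Thus $s(q)=4$.

Let $W$ transmit $\alpha$ noiselessly and send $\xi$ through a binary symmetric channel of capacity $\log(3/2)$. Then $C(W)=\log3$. Suppose, for a contradiction, that there are reliable addressable codebooks $\mathcal C$ with $\log|\mathcal C|=n\log3-o(n)$.

For a codeword $\mathbf x=(\boldsymbol\alpha,\boldsymbol\xi)$ with witness $\mathbf z$, define $d_i=\mathbb 1\{q(x_i,z_i)=1\}$. After expurgation, we may assume that all the vectors $\mathbf d$ have the same weight $\delta n$, where $\delta=\delta_n$.

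Let $\mathcal S\subseteq\{0,1\}^n$ be the set of first components $\boldsymbol\alpha$. Fano's inequality gives $\log|\mathcal C|\le\log|\mathcal S|+n\log(3/2)+o(n)$. Hence

$$|\mathcal S|=2^{n-o(n)}.\tag{8}$$

*The weight of $\mathbf d$.* Suppose two distinct codewords have the same $\mathbf d$, and the same $\alpha_i$ wherever $d_i=0$. Then

$$q(x_i',z_i)\ge q(x_i,z_i)\quad\text{for every }i.$$

Indeed, if $d_i=1$, the right side is $1$ and the left side is $1$ or $100$. If $d_i=0$, either both sides are $100$ or the right side is $0$. This contradicts the definition of a witness.

So a codeword is determined by $\mathbf d$ and by the values $\alpha_i$ at the zeros of $\mathbf d$. It follows that

$$\frac1n\log|\mathcal C|\le h(\delta)+(1-\delta)\log2.$$

The right side has the unique maximum $\log3$ at $\delta=1/3$. Therefore $\delta\to1/3$.

*Distance from $\mathcal S$.* Put $\mathbf v=\boldsymbol\alpha\oplus\mathbf d$. For any input $x_i'$,

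$$q(x_i',z_i)-q(x_i,z_i)\ge99\,d_i-100\cdot\mathbb 1\{\alpha_i'\ne v_i\}.$$

To check this for $d_i=1$, note that the left side is $99$ if $\alpha_i'=v_i$, and at least $-1$ otherwise. For $d_i=0$, it is at least $0$ if $\alpha_i'=v_i$, and at least $-100$ otherwise.

For every codeword $\mathbf x'$, the left sides sum to at most zero. So $\mathbf v$ is at Hamming distance at least $0.99\,\delta n=0.33n-o(n)$ from every point of $\mathcal S$.

Harper's inequality [18] states that if a subset of the cube is at least as large as a ball of radius $k$, then its $j$-neighborhood is at least as large as a ball of radius $k+j$. By (8), we may take $k=n/2-o(n)$. The number of possible vectors $\mathbf v$ is therefore at most $e^{nh(0.17)+o(n)}$.

The pair $(\mathbf v,\mathbf d)$ determines the codeword, so

$$\log3\le h(0.17)+h(1/3).$$

However, $h(0.17)<0.456$, while $\log3-h(1/3)=\tfrac23\log2>0.462$. This contradiction proves $C_q^{vec}(W)<\log3$.

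Finally, increase the crossover probability slightly to obtain a degraded channel $W'$ with $C_q^{vec}(W)<C(W')<\log3$. A pre-processor for $W$ can simulate the extra noise, so $C_q^{vec}(W')\le C_q^{vec}(W)<C(W')$. Hence $\kappa(q)\le C(W')<\log3$. ∎

## References

[1] J. Solel and A. Somekh-Baruch, "Pre-decoder processing functions for a DMC with mismatched decoding," arXiv:2406.17476, 2024.

[2] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[3] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch and A. Martinez, "Information-theoretic foundations of mismatched decoding," arXiv:2003.11694, 2020.

[4] M. Dikshtein, N. Weinberger and S. Shamai, "On mismatched oblivious relaying," arXiv:2305.00930, 2023.

[5] Y. Liu, X. Li, S. Pang, H. Wu and W. Zhang, "Vectorized generalized nearest neighbor decoding for in-block memory channel," arXiv:2605.15950, 2026.

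[6] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785, 2020.

[7] A. Somekh-Baruch, "A single-letter upper bound on the mismatch capacity via multicast transmission," arXiv:2007.14322, 2020.

[8] L. Gargano, J. Körner and U. Vaccaro, "Capacities: from information theory to extremal set theory," *J. Combin. Theory Ser. A*, vol. 68, 1994.

[9] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A. Shepp, "The Sperner capacity of linear and nonlinear codes for the cyclic triangle," *J. Algebraic Combin.*, vol. 2, 1993.

[11] A. Blokhuis, "On the Sperner capacity of the cyclic triangle," *J. Algebraic Combin.*, vol. 2, 1993.

[12] O. Alrabiah and V. Guruswami, "Visible rank and codes with locality," arXiv:2108.12687, 2021.

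[13] M. Develin, F. Santos and B. Sturmfels, "On the rank of a tropical matrix," in *Combinatorial and Computational Geometry*, MSRI Publ. 52, 2005; arXiv:math/0312114.

[14] M. Chan, A. Jensen and E. Rubei, "The 4×4 minors of a 5×n matrix are a tropical basis," *Linear Algebra Appl.*, vol. 435, 2011; arXiv:0912.5264.

[15] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, 1990.

[16] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[17] G. Demange, D. Gale and M. Sotomayor, "Multi-item auctions," *J. Political Economy*, vol. 94, 1986.

[18] L. H. Harper, "Optimal numberings and isoperimetric problems on graphs," *J. Combin. Theory*, vol. 1, 1966.
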